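# Minimax estimation of general additive functionals of bounded Gaussian means with unknown noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-sparse vector $\theta\in[-M,M]^d$ is observed in Gaussian noise, and the target is $\sum_iF(\theta_i)$. For a known noise level, Collier and Comminges related the minimax risk to the best polynomial approximation of $F$. We determine how far this extends when the variance is only known to lie in $[1,1+v]$, $v\le1$. For every continuous $F$, large $s^2/d$ and $1\le M\le\sqrt{\log(s^2/d)}$, we prove upper and lower bounds that agree up to absolute constants, a constant factor in the degree, and a remainder that is polynomially small relative to the trivial risk. They contain a new term, a second-order modulus of smoothness whose step shrinks like the power $3/4$ of the distance to $\pm M$. Without sparsity, for fixed $M$, fixed $v>0$ and any fixed continuous non-affine $F$, this modulus alone gives the minimax rate. In that setting we also find the exact minimax constants for $C^2$ functionals and for interior power singularities. They involve the tail of the semicircle law.

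## 1. Introduction

Estimating an additive functional $\mathbf F(\theta)=\sum_{i=1}^dF(\theta_i)$ of a Gaussian mean is closely tied to approximating $F$ by polynomials. The connection goes back to Lepski et al. (1999). It was developed for $F(t)=|t|$ by Cai and Low (2011), and for powers of sparse vectors by Collier et al. (2020). Collier and Comminges (2019) made it a general principle: under growth and regularity conditions on $F$, the minimax root risk is the sparsity times an error of best polynomial approximation.

Their estimator uses Hermite polynomials, which are unbiased for the powers of $\theta_i$ only if the noise variance is known exactly. We ask how much of the principle survives without this knowledge. We observe
$$y_i=\theta_i+\sigma\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1),\qquad 1\le\sigma^2\le1+v,$$
where $\theta\in\Theta_{s,M}=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_\infty\le M\}$. The numbers $s$, $M$ and $v\in[0,1]$ are known, and $v=0$ is the case of a known variance. The minimax root risk is
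$$R=\inf_{\hat{\mathbf F}}\ \sup_{\theta\in\Theta_{s,M},\ 1\le\sigma^2\le1+v}\Big(\mathbf E_{\theta,\sigma}\big(\hat{\mathbf F}-\mathbf F(\theta)\big)^2\Big)^{1/2}.$$
Put
$$N=\frac{s^2}d,\qquad K=\frac{\log N}{\log(e\log N/M^2)}.$$
The function $F$ is always continuous on $[-M,M]$. We work under one of two assumptions.

**(A)** $0<M\le\sqrt{\log N}$ and $K\ge K_0$, where $K_0$ is a large absolute constant.

**(B)** $s=d\to\infty$, while $F$, $M>0$ and $v>0$ are fixed.

The range of $M$ in (A) is that of Theorem 3 of Collier and Comminges (2019). For $M\ge1$, the condition on $K$ holds once $N$ is large. Under (B), $K\sim\log d/\log\log d$.

Under (A), the risk is governed by two quantities. The first is a penalized approximation error over the polynomials $\mathcal P_k$ of degree at most $k$:
$$\delta^*_k=\min_{P\in\mathcal P_k}\Big\{\|F-P\|_{\infty,[-M,M]}+\frac{vd}s\,|P''(0)|\Big\}.\tag{1}$$
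The second, $\omega$, is the supremum of $|F(t+h)-2F(t)+F(t-h)|$ over $|t|+h\le M$ and
$$0\le h\le\sqrt v\ \wedge\ \frac{M\sqrt{sd}}{K(d-s)}\ \wedge\ \frac M{\sqrt K}\Big(1-\frac{|t|}M\Big)^{3/4},\tag{2}$$
with $1/0=\infty$. Here $h^2$ measures how much noise variance can be passed off as signal near $t$. The three limits on it come from the prior information on $\sigma$, from the zero coordinates, and from the boundary.

We prove that, up to absolute constants and a remainder of order $sN^{-1/5}\|F-F(0)\|_{\infty,[-M,M]}$,
$$s(\delta^*_{100K}+\omega)\ \lesssim\ R\ \lesssim\ s(\delta^*_{K/100}+\omega).$$
Under (B), the approximation error drops out and $R\asymp d\omega$ for every non-affine $F$.

Under (B) we also obtain exact constants. They involve the tail of the semicircle law,
$$\kappa(x)=\frac2\pi\int_{|x|}^1\sqrt{1-y^2}\,dy.$$
For example, every non-affine $F\in C^2[-M,M]$ has
$$R\sim\frac{dM^2}{4}\,\frac{\log\log d}{\log d}\ \max_{|t|\le M}\kappa(t/M)\,|F''(t)|.$$
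For the $\ell_1$ norm we get $R^2/d^2\sim\frac{M^2}{4\pi}\frac{\log\log d}{\log d}$. With known variance, Cai and Low (2011) found $\beta_*^2M^2(\frac{\log\log d}{\log d})^2$, where $\beta_*$ is Bernstein's constant.

The closest earlier result with unknown variance is due to Kotekal (2024). He found the rate $\log\log d/\log d$ for estimating $\sigma^2$ with bounded means, which corresponds to $F(t)=t^2$ and $s=d$. For sparse unbounded means, the linear functional, the $\ell_2$ norm and the variance are treated by Collier et al. (2018), Comminges et al. (2021) and Kotekal and Gao (2024). Recovery of the mixing distribution with an unknown noise level is studied by Butucea and Matias (2005), Wu and Yang (2020) and Bariletto et al. (2026). Polyanskiy and Wu (2019) cover general additive functionals by convex duality, but for a known channel. With a common unknown $\sigma$, the set of mixtures is not convex.

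Hiding a small Gaussian in the prior by matching moments is a known idea (Wu and Yang, 2020; Kotekal, 2024). To treat every $F$, we have to find how much variance can be hidden at each point of $[-M,M]$ and at each sparsity level. For the exact answer we use the weighted potential theory of Mhaskar and Saff (1985).

### Organization of the paper

Section 2 gives the estimator and its risk. Section 3 contains the lower bounds and their consequences. The theorems are proved in Section 4 from the lemmas of Section 5.

## 2. Upper bounds

### 2.1 Polynomial approximation and moduli of smoothness

We rescale to $[-1,1]$ and write $\|\cdot\|$ for the uniform norm on that interval. Set
$$f(x)=F(Mx)-F(0),\quad \epsilon=\frac sd,\quad \eta=1-\epsilon,\quad \bar v=\frac v{M^2},\quad \tau_*=\bar v\wedge\frac{\epsilon}{(K\eta)^2}.$$
Let $\delta_k=\min_{P\in\mathcal P_k}\|f-P\|$. Formula (1) becomes $\delta_k^*=\min_{P\in\mathcal P_k}\{\|f-P\|+(\bar v/\epsilon)|P''(0)|\}$. With $\Delta_h^2g(x)=g(x+h)-2g(x)+g(x-h)$, define
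$$r(x)^2=\tau_*\wedge\frac{(1-|x|)^{3/2}}K\wedge(1-|x|)^2,\qquad \omega_\rho(g)=\sup_{|x|\le1,\ 0\le h\le\rho r(x)}|\Delta_h^2g(x)|,$$
so that $\omega=\omega_1(f)$. Throughout, $Z\sim\mathcal N(0,1)$, $W_\tau g(x)=\mathbf Eg(x+\sqrt\tau Z)$ and $\mu(g)=\int g\,d\mu$.

Under (B), we fix any bounded continuous extension of $f$ to $\mathbb R$. For $|\gamma|<1/2$, put
$$S_\gamma=\sup_{|x|\le1,\ 0\le K\tau\le\kappa(x)+\gamma}|W_\tau f(x)-f(x)|,\qquad e_K=\sup_{x\in\mathbb R,\ 0\le h\le1/K}|\Delta_h^2f(x)|+K^{-2}\sup_{\mathbb R}|f|.$$

### 2.2 Definition of the estimator and main theorems

Let $H_k(y)=\mathbf E(y+iZ)^k$ be the Hermite polynomials. Given an integer $n\ge1$ and a number $\zeta\ge1$, put $L=M+4\sqrt n$. Let $\mathcal C$ be the set of pairs $(\mu,u)$ such that $\mu$ is a probability on $[-M,M]$ with $\mu\{0\}\ge\eta$, $u\in[0,v]$, and
$$\Big|\frac1d\sum_{i=1}^dH_k(y_i)-\int\mathbf E(t+\sqrt uZ)^k\,\mu(dt)\Big|\le\frac{\zeta(2L)^k}{\sqrt d},\qquad k=1,\dots,n.$$
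We take the midpoint of the values compatible with the data:
$$\hat{\mathbf F}=\frac d2\Big(\max_{\mathcal C}\mu(F)+\min_{\mathcal C}\mu(F)\Big),\tag{3}$$
with $\hat{\mathbf F}=dF(0)$ if $\mathcal C$ is empty. By compactness the extrema are attained and semicontinuous in $y$, hence measurable. The fitting of Hermite moments follows Wu and Yang (2020). Denote the maximal root risk of (3) by $R(\hat{\mathbf F})$.

**Theorem 1.** *Assume (A), and take $n=\lfloor K/40\rfloor$, $\zeta=N^{1/5}$. Then, for an absolute constant $C$,*
$$R(\hat{\mathbf F})\le Cs\big(\delta^*_{K/100}+\omega+N^{-1/5}\|f\|\big).$$

Without sparsity, a larger degree gives a sharper bound.

**Theorem 2.** *Assume (B), fix $\gamma\in(0,1/2)$, and take $n=\lfloor(1-\gamma/4)K\rfloor$, $\zeta=d^{\gamma/16}$. Then, for an absolute constant $C$ and all large $d$,*
$$R(\hat{\mathbf F})\le d\big(\tfrac12S_\gamma+Ce_K\big).$$

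## 3. Optimality results

In the next statements, $c$ and $C$ are positive absolute constants.

**Theorem 3.** *Under (A),*
$$R\ge cs\big(\delta^*_{100K}+\omega\big)-\sqrt{2s}\,\|f\|.$$

**Theorem 4.** *Under (B), for each $\gamma\in(0,1/2)$ and all large $d$,*
$$R\ge d\big(\tfrac12S_{-\gamma}-Ce_K\big).$$

The conditions in part (a) below play the role of Assumptions (A1)–(A3) of Collier and Comminges (2019). Part (b) needs no condition of this kind.

**Corollary 1.** *Assume (A).*

*(a) Suppose that $\delta_{K/100}\le B\delta_{100K}$ and $\|f\|\le BN^{1/5}\delta_{100K}$, and that $N$ is large enough in terms of $B$. Then $R\asymp s(\delta_K^*+\omega)$, with constants depending only on $B$.*

*(b) If $s\ge d/2$ and $v\ge M^2/K^2$, then*
$$cd\omega-C\sqrt d\,\|f\|\le R\le C\big(d\omega+d^{4/5}\|f\|\big).$$
*If moreover $M$, $v>0$ and a non-affine $F$ are fixed, then $R\asymp d\omega$ with absolute constants for all large $d$.*

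**Corollary 2.** *Assume (B).*

*(a) If $F\in C^2[-M,M]$ is not affine, then $R\sim\dfrac{dM^2}{4K}\max\limits_{|t|\le M}\kappa(t/M)|F''(t)|$.*

*(b) If $F(t)=|t-t_0|^q$ with $0<q<2$ and $|t_0|<M$, then $R\sim\dfrac d2\,\mathbf E|Z|^q\Big(\dfrac{M^2\kappa(t_0/M)}K\Big)^{q/2}$.*

Three consequences show where the known-variance rates stop being valid. They use Bernstein's theorem that, for $0<q<2$, the best approximation of $|x|^q$ at degree $k$ has error of order $k^{-q}$ (Timan, 1963).

* **Interior singularities.** Let $F(t)=|t|^q$ with $0<q<2$, assume (A), and let $N$ be large in terms of $q$. Then $\omega\asymp(Mr(0))^q$. Also $\delta_K^*\asymp(M/K)^q$, by Lemma 2(iv) and by Lemma 2(ii) with $\tau_*$ replaced by $K^{-2}$. Hence
$$R\asymp s\Big(\frac MK+\sqrt v\wedge\frac{M\sqrt{sd}}{K(d-s)}\wedge\frac M{\sqrt K}\Big)^q.$$
The known-variance rate $s(M/K)^q$ is preserved when $v\lesssim M^2/K^2$ or $d-s\gtrsim d$. It is lost when $vK^2/M^2\to\infty$ and $s/d\to1$.

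* **Saturation.** Under (B), identity (5) below gives $\omega\ge c_F/K$ for every non-affine $F$. So no amount of smoothness yields a rate better than $d/K$. Since $d^{-1}\sum y_i^2$ estimates $\sigma^2+d^{-1}\sum\theta_i^2$ at rate $d^{-1/2}$, the case $F(t)=t^2$ also shows that the minimax root risk for $\sigma^2\in[1,1+v]$ is asymptotic to $M^2/(4K)$. This supplies the constant in the rate of Kotekal (2024).

* **Endpoint singularities.** Under (B), let $F(t)=(M-t)^q$ with $0<q<1$. The substitution $1-x=2y^2$ gives $\delta_K\asymp K^{-2q}$, and (2) gives $\omega\asymp K^{-2q}+K^{-1}$. The known-variance rate is therefore preserved exactly when $q\le1/2$. This threshold comes from the exponent $3/4$.

## 4. Proof of theorems

The letters $A$ and $c$ stand for positive absolute constants that may change between occurrences. We assume $F(0)=0$ without loss of generality. We write $\langle x\rangle$ for the unit mass at $x$, and $\mathcal P_n^+$ for the polynomials of $\mathcal P_n$ that are nonnegative on $[-1,1]$. Under (A), $d\ge s\ge N\ge e^K$.

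We call $(\mu,\mu',\tau)$ an **$(n,\beta)$-triple** if $\mu,\mu'$ are probabilities on $[-1,1]$, $\tau\ge0$, and
$$|\mu'(Q)-\mu(W_\tau Q)|\le\beta\|Q\|\quad\text{for all }Q\in\mathcal P_n.\tag{4}$$
We often use the identity
$$\Delta^2_{jh}g(x)=\sum_{|i|<j}(j-|i|)\,\Delta_h^2g(x+ih),\tag{5}$$
whose coefficients sum to $j^2$.

We also use the classical inequalities of the Markov brothers, Bernstein and Chebyshev (Rivlin, 1990; Timan, 1963). For $Q\in\mathcal P_n$ and the Chebyshev polynomial $T_n$,
$$\begin{gathered}|Q^{(k)}(0)|\le n^k\|Q\|,\qquad\|Q^{(k)}\|\le T_n^{(k)}(1)\|Q\|,\qquad T_n'(1)=n^2,\\ \sqrt{1-x^2}\,|Q'(x)|\le n\|Q\|\ \ (|x|\le1),\qquad |Q(y)|\le T_n(|y|)\|Q\|\ \ (|y|\ge1).\end{gathered}\tag{6}$$
Finally, $T_n(1+u)\le e^{n\sqrt{2u}}$ for $u\ge0$, and $T_n(1+u)\ge\frac12e^{n\sqrt u}$ for $0\le u\le1$.

### 4.1 Proof of Theorem 1

We have $9L/M\le45\sqrt{\log N}/M\le(e\log N/M^2)^4$, so $(9L/M)^n\le N^{1/10}$. Since $d^{-1/2}=\epsilon N^{-1/2}$, Lemma 1 reduces the problem to bounding $|\mu'(f)-\mu(f)|$ over $(n,\beta)$-triples with
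$$\beta=2\epsilon N^{-1/5},\qquad\tau\le\bar v,\qquad\mu\{0\}\wedge\mu'\{0\}\ge\eta.$$

Let $m\ge K/100$ be the largest odd integer not exceeding $n/2$. Subtracting its value at zero from a minimizer in $\delta_m^*$, we get $P\in\mathcal P_m$ with
$$P(0)=0,\qquad\|f-P\|+(\bar v/\epsilon)|P''(0)|\le2\delta_m^*\le2\|f\|.$$
Put $\psi=\delta_m^*+\omega$, so that $\omega_1(P)\le8\psi$. By (4),
$$|\mu'(f)-\mu(f)|\le4\epsilon\psi+3\beta\|f\|+|\mu(D)|,\qquad D(x)=W_\tau P(x)-P(x)=\tfrac12\mathbf E\,\Delta^2_{\sqrt\tau|Z|}P(x).$$
It remains to prove that $|\mu(D)|\le A\epsilon\psi$ when $\tau>0$.

Let $h=(m\tau/4)^{2/3}$ and $\Lambda=m\sqrt h$. Lemma 3 applies and gives $h<1$ and $\tau\le A\tau_*$. Put $\nu=\mu$ if $\epsilon\ge1/2$, and $\nu=\mu-\eta\langle0\rangle$ otherwise. In both cases $0\le\nu\le\mu$, and $\nu$ has mass at most $2\epsilon$. We split $\nu(D)$ according to the event
$$G=\{|x|\le1-h,\ \sqrt\tau|Z|\le h/2\}.$$

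$1^\circ$. *On $G$.* Every $y$ between $x-\sqrt\tau|Z|$ and $x+\sqrt\tau|Z|$ has $1-|y|\ge h/2$, hence $r(y)\ge c\sqrt\tau\wedge(h/2)$. Identity (5) with $j=\lceil A|Z|\rceil$ gives $|\Delta^2_{\sqrt\tau|Z|}P(x)|\le A(1+Z^2)\psi$. The contribution is at most $A\epsilon\psi$.

$2^\circ$. *Outside $G$.* Since $\Lambda^3=m^4\tau/4$, Lemma 2(ii) gives $\tau\|P''\|\le A(1+\Lambda^3)\psi$. By (6),
$$|\Delta^2_{\sqrt\tau|Z|}P(x)|\le\tau\|P''\|Z^2\,\bar T,\qquad\bar T=1+|T_m(x+\sqrt\tau Z)|+|T_m(x-\sqrt\tau Z)|.$$
Lemma 3 and the equality $h^2/(4\tau)=\Lambda/16$ give
$$\int\mathbf E\bar T^2\,d\nu\le A\epsilon,\qquad\int\mathbf E[Z^4;G^c]\,d\nu\le A\epsilon e^{-\Lambda}+2\epsilon\,\mathbf E[Z^4;Z^2>\Lambda/16]\le A\epsilon e^{-c\Lambda}.$$
By the Cauchy–Schwarz inequality, the contribution is at most $A\epsilon\psi(1+\Lambda^3)e^{-c\Lambda}\le A\epsilon\psi$.

$3^\circ$. *The atom at zero, when $\epsilon<1/2$.* Here $\tau\le A(\tau_*\wedge\epsilon K^{-2})$. Lemma 2(iii) gives $|D(0)|\le\bar v|P''(0)|/2+A\epsilon\psi\le A\epsilon\psi$. ∎

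### 4.2 Proof of Theorem 2

Since $K\log K\sim\log d$, Lemma 1 applies with $\beta=d^{-\gamma/16+o(1)}$. In particular $\beta^{1/n}\to0$. For any $(n,\beta)$-triple, Lemma 3 with $\epsilon=1$ gives $\tau\le10/n$. Then Lemma 7 gives
$$|\mu'(f)-\mu(f)|\le|\mu(W_\tau f-f)|+Ae_K.$$
By Lemma 8, $n\tau\le\kappa(x)+\gamma/2$ outside a set of $\mu$-measure at most $n^{-2}$. For large $d$ this inequality implies $K\tau\le\kappa(x)+\gamma$. Thus $|\mu'(f)-\mu(f)|\le S_\gamma+Ae_K$, and Lemma 1 concludes. ∎

### 4.3 Proof of Theorem 3

**Preliminary.** Let $n=\lfloor100K\rfloor$. Call a probability $\mu$ on $[-1,1]$ *sparse* if $\mu\{x\ne0\}\le2\epsilon$ and $\mu^{\otimes d}\{\|x\|_0>s\}\le1/10$. By the inequalities of Markov and Chebyshev for the binomial law, respectively, each of the following conditions is sufficient:

(S1) $\mu\{x\ne0\}\le\epsilon/10$;

(S2) $\epsilon\ge1/2$ and $\mu\{0\}\ge2(\eta\vee K^{-1/2})$.

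Call an $(n,0)$-triple *admissible* if both measures are sparse and $\tau\le\bar v\wedge(\epsilon/n)$. Let $\Gamma$ be the supremum of $|\mu'(f)-\mu(f)|$ over admissible triples.

With $z=\log(e\log N/M^2)$ we have $K/M^2=e^{z-1}/z\ge e^{z/2}/2$. Hence $9eM^2/n\le e^{-z/2}/2$, and the quantity $\chi$ of Lemma 6 is at most $16N^{3/2-49}$. That lemma gives
$$R\ge d\,\Gamma/4-\sqrt{2s}\,\|f\|.$$
It therefore suffices to prove that $\delta_n^*+\omega\le A\Gamma/\epsilon$.

**Reduction to a polynomial.** Put $\alpha=\epsilon/20$. By Hahn–Banach duality, there are probabilities $\nu_0,\nu_1$ on $[-1,1]$ with the same first $n$ moments and $\nu_1(f)-\nu_0(f)=2\delta_n$ (see Collier and Comminges, 2019, Section 5). The measures $(1-2\alpha)\langle0\rangle+2\alpha\nu_j$, with $\tau=0$, show that $\Gamma\ge4\alpha\delta_n$. This settles the case $v=0$, so let $v>0$.

Choose $P\in\mathcal P_n$ with $P(0)=0$ and $\|f-P\|\le2\delta_n$, and put $D_\tau=W_\tau P-P$. Every admissible triple satisfies
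$$|\mu(D_\tau)|=|\mu'(P)-\mu(P)|\le\Gamma+8\epsilon\delta_n\le A\Gamma.\tag{7}$$

**Construction of the prior measures.** We claim that, for a small absolute constant $c_1$,
$$|D_\tau(0)|\le A\Gamma\quad\text{and}\quad|D_\tau(x)|\le A\Gamma/\epsilon\qquad\text{whenever }|x|<1,\ 0<\tau\le c_1r(x)^2.\tag{8}$$
Such a $\tau$ is at most $\bar v\wedge(\epsilon/n)$. To see this, use $r^2\le1/K$ if $\epsilon\ge1/2$, and $r^2\le4\epsilon/K^2$ otherwise.

Take $\lambda$ from Lemma 5 with $h=(1-|x|)/2$, and set
$$\mu_{a,a'}=(1-a-a')\langle0\rangle+a\lambda+a'\langle x\rangle,\qquad(a,a')\in\{(\alpha,0),(2\alpha,0),(\alpha,\alpha)\}.$$
These three measures satisfy (S1). For $Q\in\mathcal P_n^+$ and $I$ as in Lemma 5,
$$\mu_{a,a'}(W_\tau Q)\ge(1-a-a')W_\tau Q(0)+0.98\,\alpha I.\tag{9}$$
We distinguish two cases, using a small constant $c_2$ that is chosen before $c_1$.

*Case $n^2\tau\le c_2\epsilon$.* Lemma 5(b) gives
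$$|W_\tau Q(0)-Q(0)|\le\sum_{j\ge1}\frac{\tau^j}{2^jj!}|Q^{(2j)}(0)|\le A(e^{8n^2\tau}-1)I\le\alpha I/2.$$
So (9) is at least $(1-2\alpha)Q(0)$. Lemma 4 yields an $(n,0)$-triple $(\mu_{a,a'},\mu',\tau)$ in which $\mu'$ satisfies (S1).

*Case $n^2\tau>c_2\epsilon$.* Since $\tau\le c_1\epsilon/(K\eta)^2$, we have $\eta^2\le10^4c_1/c_2\le1/4$. Thus $\epsilon\ge1/2$ and $\alpha\ge1/40$. By Lemma 5, and because $n\sqrt\tau\ge\sqrt{c_2/2}$, the right side of (9) is at least
$$\frac I{100}\ge\frac{Q(0)}{An\sqrt\tau}\ge\frac{\eta\vee K^{-1/2}}{A\sqrt{c_1}}\,Q(0).$$
Here $A$ does not depend on $c_1$. For small $c_1$, Lemma 4 yields a measure $\mu'$ satisfying (S2).

In both cases (7) applies to the three measures $\mu_{a,a'}$. The claim follows from
$$\langle0\rangle=2\mu_{\alpha,0}-\mu_{2\alpha,0},\qquad\alpha(\langle x\rangle-\langle0\rangle)=\mu_{\alpha,\alpha}-\mu_{\alpha,0}.$$

**Bounding $\omega$.** Let $\rho=\sqrt{c_1}/2$ and $0<h\le\rho r(x)$. On $[x-h,x+h]$ we have $r\ge r(x)/2$, so (8) holds there for all $\tau\le h^2$. The polynomial $g=h^{-2}\int_0^{h^2}W_\tau P\,d\tau$ satisfies $h^2g''=2D_{h^2}$. Therefore $|g-P|$ and $h^2|g''|$ are at most $A\Gamma/\epsilon$ on this interval, and so is $|\Delta_h^2P(x)|$. By Lemma 2(i)–(ii), $\omega_1(P)\le A\Gamma/\epsilon$. Hence $\omega\le\omega_1(P)+8\delta_n\le A\Gamma/\epsilon$.

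**Bounding $\delta_n^*$.** Take $\tau=c_1(\bar v\wedge\epsilon K^{-2})\le c_1r(0)^2$. The first bound in (8) and Lemma 2(iii) give $\tau|P''(0)|\le A\Gamma$. Then Lemma 2(iv) gives $\delta_n^*\le A\Gamma/\epsilon$. ∎

### 4.4 Proof of Theorem 4

Let $n=\lceil(1+\gamma/2)K\rceil$ and $0<K\tau\le\kappa(x)-\gamma$. For large $d$ we have $n\tau\le\kappa(x)-\gamma/2$ and $\tau\le\bar v\wedge(1/n)$. Lemma 9 gives an $(n,0)$-triple with $\mu\{x\}\ge1-n^{-2}$. By Lemma 7,
$$|\mu'(f)-\mu(f)|\ge|W_\tau f(x)-f(x)|-Ae_K.$$
Lemma 6 applies with $p=0$ and $\chi=d^{-\gamma/2+o(1)}$. It gives $R/d\ge\frac12|W_\tau f(x)-f(x)|-Ae_K$, uniformly in $(x,\tau)$. Take the supremum. ∎

### 4.5 Proof of the corollaries

*Corollary 1(a).* Let $P$ attain $\delta_{K/100}$ and let $P_1$ attain $\delta^*_{100K}$. By (6),
$$|P''(0)|\le|P_1''(0)|+AK^2(\delta_{K/100}+\delta^*_{100K}).$$
Lemma 2(iv) then gives $\delta^*_{K/100}\le A(1+B)\delta^*_{100K}$. Apply Theorems 1 and 3, noting that $\sqrt s\le sN^{-1/2}$.

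*Corollary 1(b).* Let $\Omega(t)$ be the supremum of $|\Delta_h^2f(x)|$ over $0\le h\le t\sqrt{1-x^2}\wedge(1-|x|)$. Theorems 7.2.1 and 4.1.2 of Ditzian and Totik (1987) state that $\delta_k\le A\Omega(1/k)$ for integers $k>2$, and that $\Omega(jt)\le Aj^2\Omega(t)$ for $j\ge1$ and small $jt$. Hence $\delta_{K/100}\le A\Omega(1/(2K))$.

Here $\tau_*\ge K^{-2}$. Multiplying the two bounds on a step $h$ allowed in $\Omega(1/(2K))$ gives $h^2\le(1-|x|)^{3/2}/K$. Thus $h\le r(x)$, and $\delta_{K/100}\le A\omega$. Lemma 2(ii) and (iv), applied to the best approximation, give $\delta^*_{K/100}\le A\omega$. The two bounds now follow from Theorems 1 and 3.

If $f$ is fixed and not affine, then $\Delta_h^2f(x)\ne0$ for some $|x|+h<1$. By (5), $\omega\ge c_FK^{-2}$, so the remainders are negligible.

*Corollary 2.* In (a), take a compactly supported $C^2$ extension. Then $W_\tau f-f=\tau f''/2+o(\tau)$ uniformly, and $e_K=O(K^{-2})$.

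In (b), let $x_0=t_0/M$ and cut $f$ off smoothly outside $[-2,2]$. Then $e_K=O(K^{-q})$. Uniformly on $[-1,1]$,
$$W_\tau f(x)-f(x)=M^q\tau^{q/2}G\Big(\frac{x-x_0}{\sqrt\tau}\Big)+O(\tau),$$
where
$$G(z)=\mathbf E|z+Z|^q-|z|^q=c_q\int_0^\infty\cos(zu)\,\frac{1-e^{-u^2/2}}{u^{1+q}}\,du.$$
This is the cosine transform of a positive integrable function, so $|G|\le G(0)$ and $G$ vanishes at infinity. Hence $S_{\pm\gamma}\sim M^q\,\mathbf E|Z|^q\,((\kappa(x_0)\pm\gamma)/K)^{q/2}$ for small $\gamma$.

In both cases, apply Theorems 2 and 4 and let $\gamma\to0$. ∎

## 5. Lemmas

The first lemma reduces the upper bounds to a deterministic problem.

**Lemma 1.** *Let $\beta=2\zeta d^{-1/2}(9L/M)^n$. Then*
$$R(\hat{\mathbf F})\le\frac d2\sup|\mu'(f)-\mu(f)|+\frac{2s\|f\|}\zeta,$$
*where the supremum is over $(n,\beta)$-triples with $\tau\le\bar v$ and $\mu\{0\}\wedge\mu'\{0\}\ge\eta$.*

*Proof.* We have $\mathbf EH_k(y_i)=\mathbf E(\theta_i+\sqrt{\sigma^2-1}\,Z)^k$. Since $(\mathbf E|Z|^j)^{1/j}\le\sqrt j$, we also have $\mathbf EH_k(y_i)^2\le\mathbf E(|y_i|+|Z|)^{2k}\le L^{2k}$ for $k\le n$. By Chebyshev's inequality, the empirical measure of $\theta$, paired with $\sigma^2-1$, belongs to $\mathcal C$ with probability at least $1-\zeta^{-2}$. On this event, the error is at most $d/2$ times the length of the range of $\mu(F)$ over $\mathcal C$. It never exceeds $2s\|f\|$.

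Let $(\mu,u),(\mu',u')\in\mathcal C$ with $u\ge u'$, and let $Q\in\mathcal P_n$. Write $Q(t/M)=\sum a_kt^k$ and
$$G(t)=\sum a_k\mathbf E(t+i\sqrt{u'}Z)^k=\sum b_jt^j,$$
so that $W_{u'}G=Q(\cdot/M)$. By (6), $|a_k|\le M^{-k}n^k\|Q\|/k!$. Hence
$$\sum|b_j|(2L)^j\le\sum|a_k|\,\mathbf E(2L+|Z|)^k\le\sum|a_k|(3L)^k\le(9L/M)^n\|Q\|.$$
Thus $|\mu(W_uG)-\mu'(W_{u'}G)|\le\beta\|Q\|$. After rescaling by $M$, this is (4) with $\tau=(u-u')/M^2$. ∎

**Lemma 2.** *Let $K\ge K_0$ and $P\in\mathcal P_{100K}$. Parts (i)–(iii) hold for any value of $\tau_*\ge0$ in the definition of $r$.*

*(i) For any $g$ and $0<\rho\le1/2$, $\omega_{1/2}(g)\le4\rho^{-2}\omega_\rho(g)$.*

*(ii) Each of $(\tau_*\wedge K^{-4})\|P''\|$, $(\tau_*\wedge K^{-2})\max_{|x|\le1/2}|P''(x)|$ and $\omega_1(P)$ is at most $A\omega_{1/2}(P)$.*

*(iii) If $\tau\le B(\tau_*\wedge\epsilon K^{-2})$, then $|W_\tau P(0)-P(0)-\tau P''(0)/2|\le A_B\,\epsilon\,\omega_1(P)$, where $A_B$ depends only on $B$.*

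*(iv) If $P\in\mathcal P_k$ with $k\ge K/100$, then $\delta_k^*\le\|f-P\|+A\big((\bar v/\epsilon)\wedge K^{-2}\big)|P''(0)|$.*

*Proof.* (i) If $h\le(1-|x|)/2$, then $r\ge r(x)/2$ on $[x-h,x+h]$. Use (5) with $j=\lceil1/\rho\rceil$.

(ii) Recall that $\Delta_h^2P(x)=h^2P''(y)$ for some $y\in[x-h,x+h]$. By Markov's inequality, $|P''|\ge\|P''\|/2$ on a subinterval of $[-1,1]$ of length $cK^{-2}$. At its midpoint, $r^2\ge c(\tau_*\wedge K^{-4})$. This proves the first bound.

Next, suppose $S=(1-x^2)^2P''$ is nonzero and let $x_0$ maximize $|S|$ on $[-1,1]$. By Bernstein's inequality, $|S|\ge\|S\|/2$ within distance $c(1-|x_0|)/K$ of $x_0$. There $|P''|\ge c\|S\|(1-|x_0|)^{-2}$. The step $h=c(1-|x_0|)(\tau_*\wedge K^{-2})^{1/2}$ is at most $r(x_0)/2$, and it gives the second bound.

Finally, let $h\le r(x)$. If $h\le(1-|x|)/2$, use (5) with $j=4$. Otherwise $1-|x|<16K^{-2}$, so $h^2\le A(\tau_*\wedge K^{-4})$ and the first bound applies.

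(iii) The quantity to bound is $\sum_{j\ge2}\tau^jP^{(2j)}(0)/(2^jj!)$. By (6), $|P^{(2j)}(0)|\le(200K)^{2j-2}\max_{|x|\le1/2}|P''|$. So the sum is at most $A_BK^2\tau\cdot\tau\max_{|x|\le1/2}|P''|$ in absolute value. Now use (ii).

(iv) Let $l$ be the largest even integer not exceeding $k$. Use both $P$ and $P-P''(0)T_l/T_l''(0)$ in the definition of $\delta_k^*$, and note that $|T_l''(0)|=l^2$. ∎

The next lemma limits the variance that can be hidden.

**Lemma 3.** *Let $n$ be large and let $m$ be the largest odd integer not exceeding $n/2$. Consider an $(n,\beta)$-triple with $\beta\le\epsilon/m$, $\tau>0$ and $\mu\{0\}\wedge\mu'\{0\}\ge\eta$. With $h=(m\tau/4)^{2/3}$,*
$$\mu(W_\tau T_m^2)\le2\epsilon,\qquad\tau<\frac4m,\qquad\mu\{|x|\ge1-h\}\le A\epsilon e^{-m\sqrt h},\qquad\tau\le\frac{A\epsilon}{(m\eta)^2}.$$

*Proof.* The first bound follows from (4) and $T_m(0)=0$. Put $h'=h\wedge1$, so that $4h'^2/\tau\le m\sqrt{h'}$. The first bound implies
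$$\mu\{|x|\ge1-h'\}\ \mathbf P(\sqrt\tau Z\ge2h')\ \tfrac14e^{2m\sqrt{h'}}\le2\epsilon.$$
Since $\mathbf P(Z\ge z)\ge ce^{-z^2}$, we get $\mu\{|x|\ge1-h'\}\le A\epsilon e^{-m\sqrt{h'}}$. For large $m$ this excludes $h'=1$. The second and third bounds follow.

The polynomial $Q=(T_m(x)/(mx))^2$ satisfies $Q(0)=1$, $Q\le1\wedge(mx)^{-2}$ on $[-1,1]$, and $Q\le T_m^2/m^2$ elsewhere. Therefore
$$\eta\le\mu'(Q)\le\frac4{m\sqrt{2\pi\tau}}+\frac2{m^2}+\beta\le\frac A{m\sqrt\tau}.$$
This proves the last bound if $\epsilon\ge1/2$. If $\epsilon<1/2$, it gives $m^2\tau\le A$. Since $|T_m(x)|\ge2m|x|/\pi$ for $|x|\le1/m$, we then have $2\epsilon\ge\frac12W_\tau T_m^2(0)\ge cm^2\tau$. ∎

The next three lemmas build and compare the priors.

**Lemma 4.** *Let $\mu$ be a probability on $[-1,1]$ and let $p\ge0$. If $\mu(W_\tau Q)\ge pQ(0)$ for all $Q\in\mathcal P_n^+$, then there is an $(n,0)$-triple $(\mu,\mu',\tau)$ with $\mu'\{0\}\ge p$.*

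*Proof.* The linear form $Q\mapsto\mu(W_\tau Q)-pQ(0)$ is nonnegative on $\mathcal P_n^+$, so its norm is its value at the constant $1$. By the Hahn–Banach and Riesz theorems, a positive measure on $[-1,1]$ represents it. Add $p\langle0\rangle$ to that measure. ∎

**Lemma 5.** *Let $0<h\le1/2$ and $b=1-h$. There is a probability $\lambda$ on $[-b,b]$ with the following property. Let $0<\tau\le c_0(h^2\wedge h^{3/2}/n)$, where $c_0$ is a small absolute constant. Let $Q\in\mathcal P_n^+$ and $I=\int_{-1}^1Q\,d(\lambda*\mathcal N(0,\tau))$. Then*

*(a) $W_\tau Q(x)\ge-I/100$ for $|x|\le b$, and $\lambda(W_\tau Q)\ge0.99\,I$;*

*(b) $|Q^{(k)}(0)|\le A(4n)^k(1+n\sqrt\tau)I$ for all $k\ge0$.*

*Proof.* Equip $\mathcal P_n$ with the uniform norm on $[-b,b]$. By the Hahn–Banach and Riesz theorems, a linear form of norm at most $B$ is bounded in absolute value by $B\lambda_0(|Q|)$, for some probability $\lambda_0$ on $[-b,b]$. By (6), the forms $Q^{(k)}(0)$ and $Q^{(k)}(\pm b)$ have norms at most $(2n)^k$ and $2^kT_n^{(k)}(1)$.

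Let $\lambda$ be the mixture of the corresponding probabilities over $k\ge0$, each with weight $2^{-k}/6$. By Taylor's formula, for all $Q\in\mathcal P_n$, $z\in\mathbb R$ and $u\ge0$,
$$|Q^{(k)}(z)|\le6(4n)^ke^{4n|z|}\lambda(|Q|),\qquad|Q(\pm(b+u))|\le6\,T_n(1+4u)\,\lambda(|Q|).\tag{10}$$

Now let $Q\in\mathcal P_n^+$. For $|w|\le h$, the shift $Q_w=Q(\cdot+w)$ is nonnegative on $[-b,b]$. With $w=\sqrt\tau Z$ we have $\mathbf E[\lambda(Q_w);|w|\le h]\le I$.

Apply the first bound of (10) to $Q_w$ at $z=-w$, and average over $|w|\le h\wedge n^{-1}$. This event has probability at least $c/(1+n\sqrt\tau)$, which proves (b).

If $|y|>1$ and $|w|\le h$, then $0\le|y-w|-b\le2(|y|-b)$. Apply the second bound of (10) to $Q_w$ at $y-w$ and average over $|w|\le h$. This gives
$$|Q(y)|\le12\,e^{4n\sqrt{|y|-b}}\,I.$$
Let $y=x+\sqrt\tau Z$ with $|x|\le b$. On $\{|y|>1\}$ we have $h<|y|-b\le\sqrt\tau|Z|$, so $4n\sqrt{|y|-b}\le4n\tau h^{-3/2}Z^2\le4c_0Z^2$. Hence
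$$\mathbf E[|Q(y)|;|y|>1]\le12I\,\mathbf E[e^{4c_0Z^2};Z^2>1/c_0]\le I/100$$
for small $c_0$. Both parts of (a) follow. ∎

The following version of the method of two priors uses the chi-square expansion of Cai and Low (2011).

**Lemma 6.** *Consider an $(n,0)$-triple with $n\ge2\vee18eM^2$ and $\tau\le\bar v\wedge(\epsilon/n)$. Suppose that both measures give mass at most $2\epsilon$ to $\{x\ne0\}$, and that their $d$-fold products give mass at most $p$ to $\{\|x\|_0>s\}$. With $\chi=16Ne^{M^2/2}(9eM^2/n)^n$,*
$$R\ge\frac d2|\mu'(f)-\mu(f)|\,\big(1-2p-\sqrt{e^\chi-1}\big)_+^{1/2}-\sqrt{2s}\,\|f\|.$$

*Proof.* Under the first prior, the $\theta_i/M$ are i.i.d. with law $\mu$, and $\sigma^2=1+M^2\tau$. Under the second, they have law $\mu'$, and $\sigma=1$. The densities $g,g'$ of $y_i$ are those of $X+\xi$ and $X'+\xi$, where $X/M\sim\mu*\mathcal N(0,\tau)$ and $X'/M\sim\mu'$.

The first $n$ moments of $X$ and $X'$ agree. Let $\bar m$ be their common mean and let $\bar\epsilon=1\wedge2\epsilon$. For $k>n$, the $L^k$ norms of $X-\bar m$ and $X'-\bar m$ are at most
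$$M\big(\bar\epsilon^{1/k}+\bar\epsilon+\sqrt{\bar\epsilon k/n}\big)\le3M\bar\epsilon^{1/k}\sqrt{k/n}.$$
Jensen's inequality gives $g'\ge e^{-M^2/2}\phi(\cdot-\bar m)$, where $\phi$ is the standard normal density. Therefore
$$\int\frac{(g-g')^2}{g'}\le e^{M^2/2}\sum_{k>n}\frac{\big(\mathbf E(X-\bar m)^k-\mathbf E(X'-\bar m)^k\big)^2}{k!}\le4\bar\epsilon^2e^{M^2/2}\sum_{k>n}\Big(\frac{9eM^2}n\Big)^k\le\frac\chi d.$$
The same moment bounds justify the expansion. The two laws of $y$ are thus within $\sqrt{e^\chi-1}$ in total variation.

Let $q,q'$ be the sub-densities of $y$ on the event $\{\theta\in\Theta_{s,M}\}$. Then $\int q\wedge q'\ge1-2p-\sqrt{e^\chi-1}$. Under either prior, $\mathbf F(\theta)$ has variance at most $2s\|f\|^2$. So an estimator $T$ with maximal root risk $R_T$ satisfies
$$2\big(R_T+\sqrt{2s}\|f\|\big)^2\ge\int\big(T-d\,\mu(f)\big)^2q+\int\big(T-d\,\mu'(f)\big)^2q'\ge\frac{d^2}2\big(\mu'(f)-\mu(f)\big)^2\int q\wedge q'.\qquad∎$$

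The remaining lemmas give the exact constants.

**Lemma 7.** *Assume (B), and let $d$ be large. Every $(n,\beta)$-triple with $n\ge K/2$, $\beta\le K^{-2}$ and $\tau\le10/n$ satisfies $|\mu'(f)-\mu(W_\tau f)|\le Ae_K$.*

*Proof.* Let $P\in\mathcal P_n$ be the best approximation of $f$ on $[-20,20]$. Jackson's theorem for second differences gives $|f-P|\le Ae_K$ there. Also $|P|\le2\sup|f|$ there, so $|P(y)|\le2(|y|/10)^n\sup|f|$ for $|y|>20$, by (6).

Let $y=x+\sqrt\tau Z$ with $|x|\le1$. On $\{|y|>20\}$ we have $|y|\le2\sqrt\tau|Z|$ and $Z^2\ge n$. Moreover $(|y|/10)^n\le e^{ny^2/200}\le e^{Z^2/5}$. Hence $\mathbf E[|f-P|(y);|y|>20]\le Ae^{-n/5}\sup|f|$. Apply (4) to $P$. ∎

We now use a result from weighted potential theory (Mhaskar and Saff, 1985; Saff and Totik, 1997, Chapter I and Section IV.1). Let $V$ be even, convex and $C^1$ on $\mathbb R$, with $V(y)/\log|y|\to\infty$ as $|y|\to\infty$. Suppose that $b>0$ satisfies
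$$\frac2\pi\int_0^b\frac{yV'(y)}{\sqrt{b^2-y^2}}\,dy=1.$$
Then there are a probability $\nu_V$ on $[-b,b]$ and a constant $\ell$ such that $U(z)=\ell+\int\log|z-y|\,\nu_V(dy)$ is continuous on $\mathbb C$, with $U=V$ on $[-b,b]$ and $U\le V$ on $\mathbb R$.

We apply this to $V_{a,t}(y)=(|y|-a)_+^2/(2t)$, where $0\le a<1$ and $t>0$. After an integration by parts, the equation for $b$ reads
$$t=\frac2\pi\int_a^b\sqrt{b^2-y^2}\,dy.\tag{11}$$
It has a unique solution $b>a$. We have $b<1$ if $t<\kappa(a)$, and $b>1$ if $t>\kappa(a)$. This is how the semicircle law enters.

**Lemma 8.** *Let $\gamma>0$ and $\beta_n^{1/n}\to0$. For large $n$, every $(n,\beta_n)$-triple satisfies $\mu\{x:n\tau>\kappa(x)+\gamma\}\le n^{-2}$.*

*Proof.* Suppose not. By Lemma 3 with $\epsilon=1$, there is a sequence of counterexamples along which $n\tau\to t\in[\gamma,10]$. Choose $a\in[0,1)$ with $\kappa(a)=\frac12\wedge(t-\gamma/2)$. The set in the statement is eventually contained in $\{|x|\ge a\}$. Fix $t'\in(\kappa(a),t)$ and take $V=V_{a,t'}$, so that $b>1$.

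Let $\Pi_n$ be monic of degree $\lfloor n/2\rfloor-1$, with zeros in $[-b,b]$ whose empirical measures converge to $\nu_V$. Put
$$Q_n(y)=e^{n\ell}(y^2-1)\Pi_n(y)^2.$$
This polynomial is nonpositive on $[-1,1]$ and nonnegative elsewhere. Weak convergence gives $n^{-1}\log Q_n\to U$ locally uniformly on $\{|y|>b\}$. Truncating the logarithm from below and using the continuity of $U$, it also gives $n^{-1}\log|Q_n|\le V+o(1)$ uniformly on $[-1,1]$.

Let $x\in[0,1]$; negative $x$ are treated symmetrically. Put
$$\Phi_x(y)=V(y)-\frac{(y-x)^2}{2t},\qquad z=\Phi_x(1),\qquad B=\frac{b-a}{1-a}>1.$$
The function $\Phi_x$ is nonpositive on $[0,a]$ and convex on $[a,\infty)$, and $\Phi_x(-y)\le\Phi_x(y)$ for $y\ge0$. Hence $\max_{[-1,1]}\Phi_x\le z_+$ and $\Phi_x(b)\ge Bz$.

In the integral defining $W_\tau Q_n(x)$, the negative part comes from $[-1,1]$. Bound the positive part from below by the integral over $[b+u,b+2u]$, and let $u$ decrease slowly to zero. Uniformly in $x$, we obtain
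$$W_\tau Q_n(x)\ge e^{n(Bz-o(1))}-e^{n(z_++o(1))}.$$
The right side can be negative only when $z\le o(1)$, so it is always at least $-e^{o(n)}$. If $x\ge a$, then $z\ge z_0=\frac12(1-a)^2(1/t'-1/t)>0$, and the right side exceeds $e^{nz_0}$ for large $n$. By (4),
$$e^{nz_0}\mu\{|x|\ge a\}-e^{o(n)}\le\mu'(Q_n)+\beta_n\|Q_n\|\le\beta_ne^{O(n)}\le1.$$
So $\mu\{|x|\ge a\}$ is exponentially small, a contradiction. ∎

**Lemma 9.** *Let $\gamma>0$. For all $n$ large enough in terms of $\gamma$, and whenever $0<n\tau\le\kappa(x)-\gamma$, there is an $(n,0)$-triple $(\mu,\mu',\tau)$ with $\mu\{x\}\ge1-n^{-2}$.*

*Proof.* By uniform continuity, we can choose $a\in(0,1)$ from a finite set depending only on $\gamma$, so that $|x|\le a$ and $\kappa(a)\ge\kappa(x)-\gamma/2$. It is therefore enough to treat one such $a$. Put $t=\kappa(a)-\gamma/2\ge n\tau$ and $V=V_{a,t}$. Then $b<1$ by (11). Let
$$p=t/\tau\ge n,\qquad w(y)=e^{-pV(y)}=e^{-(|y|-a)_+^2/(2\tau)}.$$
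Take a nonzero $Q\in\mathcal P_n^+$, and let $S=\max_{[-b,b]}Qw$ be attained at $y_0$.

The function $\log|Q|-pU$ is subharmonic and bounded above off $[-b,b]$. By the maximum principle, $|Q|\le Se^{pU}$. On $[b,\infty)$, the function $V-U$ is nonnegative and vanishes at $b$. Its second derivative on $(b,\infty)$ is at least $1/t$, since $U$ is concave there. Thus $V-U\ge(|y|-b)^2/(2t)$ for $y\ge b$, and likewise for $y\le-b$.

For $|x'|\le a$, the density of $\mathcal N(x',\tau)$ is at most $w/\sqrt{2\pi\tau}$. Consequently
$$\int_{|y|>1}|Q|\,d\mathcal N(x',\tau)\le S\,\mathbf P(\sqrt\tau|Z|>1-b)\le Se^{-(1-b)^2/(2\tau)}.\tag{12}$$

Let $\lambda$ be uniform on $[-a,a]$. For $|y|\le1$, the density of $\lambda*\mathcal N(0,\tau)$ at $y$ is at least $c\sqrt\tau\,w(y)$. This follows by keeping only a subinterval of $[-a,a]$ of length $\tau$ that contains the point nearest to $y$.

For large $n$, the interval $J=[y_0-\tau,y_0+\tau]$ lies in $[-1,1]$, and $w\ge w(y_0)/e$ on $J$. By Markov's inequality on $J$, $Q\ge Q(y_0)/2$ on a subinterval of length $\tau/(2n^2)$. Since $n\tau\le1$,
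$$I:=\int_{-1}^1Q\,d(\lambda*\mathcal N(0,\tau))\ge c\,\tau^{3/2}n^{-2}S\ge c\,\tau^{7/2}S.$$
So for large $n$, uniformly in $\tau\le t/n$, the bound (12) is at most $\tau^2I\le n^{-2}I$.

The measure $\mu=(1-n^{-2})\langle x\rangle+n^{-2}\lambda$ therefore satisfies $\mu(W_\tau Q)\ge0$ for all $Q\in\mathcal P_n^+$. Lemma 4 concludes. ∎
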